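# BAYESIAN NONPARAMETRIC ESTIMATION OF THE MEDIAN WITH THE DIRICHLET WEIGHTS HELD FIXED

Claude

*Autonomous unpublished manuscript*

Doss (1985a, b) estimated a median by giving the error distribution a Dirichlet prior conditioned to have median 0, and found that the posterior can be inconsistent when the data are continuous. We ask what happens when the weights of the atoms are held fixed and only their locations are unknown. The base density and the prior density of the median are taken to be positive and continuous, and the former bounded. For almost every draw of the Dirichlet weights, the posterior is then consistent at every continuous distribution with a unique median that satisfies a weak tail condition. Under mild local regularity, averaging these posteriors over the prior law of the weights gives credible intervals with asymptotically exact coverage. On the other hand, unless the base density is double exponential, every law of the weights that is independent on the two half-lines is inconsistent at some absolutely continuous or discrete distribution with bounded support and a unique nonatomic median.

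**1. Introduction.** Let $X_i=\theta+\varepsilon_i$, $i=1,\dots,n$, where the errors are i.i.d. from an unknown distribution $P$ with median 0. Doss (1985a) gave $\theta$ a prior $\nu$ and, independently, gave $P$ the conditioned Dirichlet prior $\mathscr D_\alpha^*$. Write $g$ for the density of $\alpha/\alpha(\mathscr R)$, and let $a=\alpha(\mathscr R)/2$. Under this prior,

$$P=\tfrac12\sum_j W_j^-\delta_{Y_j^-}+\tfrac12\sum_j W_j^+\delta_{Y_j^+}.\tag{1.1}$$

The locations $Y_j^\pm$ are independent, with density $2g$ on the negative or positive half-line. The weights $W^-$ and $W^+$ are Poisson–Dirichlet sequences with parameter $a$, independent of each other and of the locations.

Suppose the $X_i$ are in fact i.i.d. from a distribution $F$ with unique median $m$. The posterior of $\theta$ is *consistent at $F$* if it converges weakly to $\delta_m$ almost surely. Doss (1985b) proved consistency at discrete $F$ with no atom at $m$, under a tail condition. For normal $g$ he exhibited continuous $F$ at which the Bayes estimate converges to a wrong value, and Cauchy $F$ at which it is dense in the line.

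The prior (1.1) has two independent ingredients, and a change of $\theta$ moves only the locations. Would a statistician who drew the weights from the prior once, and then treated them as known, meet the same inconsistency?

Let $\mathscr F_c$ be the class of distributions with bounded support, bounded density and a unique median. Let $\mathscr F_d$ be the class of discrete distributions with bounded support and a unique median that is not an atom. Under Assumptions A1 and A2 of Section 2, we obtain the following.

(a) For almost every draw of the weights, the posterior is consistent at every continuous $F$ with a unique median, subject to a tail condition. For normal $g$ the condition is $E|X_1|^{2/3}<\infty$, which covers both of the examples just mentioned. Thus $\mathscr D_\alpha^*$ is an inconsistent mixture of priors almost all of which are consistent on $\mathscr F_c$.

(b) Average these posteriors over the *prior* law of the weights. Under mild local regularity, the credible intervals of the average agree asymptotically with the confidence intervals of the sign test, whatever $g$ is. If also $F'(m)>0$, a Bernstein–von Mises theorem holds.

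(c) Let the weights be any fixed positive sequences, and suppose $g$ is not double exponential. Consistency on $\mathscr F_c$ holds if and only if the counting functions of the two sequences are slowly varying and asymptotically equal.

(d) Let $W^-$ and $W^+$ be independent positive sequences with arbitrary laws. The laws can be chosen to give consistency on both $\mathscr F_c$ and $\mathscr F_d$ if and only if $g$ is double exponential.

Diaconis and Freedman (1986) found inconsistency for related Dirichlet priors. Hjort (1986, 1996) extended Doss's posterior to several pinned quantiles, and stressed that its two factors have comparable strength. The usual remedy replaces the discrete prior by a prior on densities; see Ghosal, Ghosh and Ramamoorthi (1999). Another conditions only on a robust statistic (Doksum and Lo, 1990). If there is no separate location parameter, the ordinary Dirichlet posterior for quantiles is well behaved (Hjort and Petrone, 2007). Here the prior, the location parameter and all of the data are kept, and only the updating of the weights is removed.

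Consistency for $P$ itself under discrete priors is studied by Jang, Lee and Lee (2010), De Blasi, Lijoi and Prünster (2013) and Linero (2026). The last two papers show that an absence of ties can mislead the posterior of a hyperparameter governing the weights, and that light-tailed hyperpriors can prevent this. They do not treat a location parameter. The average in (b) is a "cut" posterior in the sense of Liu, Bayarri and Berger (2009) and Plummer (2015). Its limit agrees with the one given by the binomial substitution likelihood of Jeffreys (1961); see also Lavine (1995). We know of no earlier form of (a)–(d).

Section 2 contains the posterior, a heuristic account and two lemmas. The positive results are in Section 3, the negative ones in Section 4, and a summary in Section 5.

**2. Preliminaries and heuristics.** From now on, $W^-$ and $W^+$ in (1.1) are arbitrary independent random sequences, possibly degenerate. Each is positive, nonincreasing and sums to 1.

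ASSUMPTIONS.

A1. $g$ is a bounded, positive, continuous density with median 0.

A2. $\nu$ has a positive continuous density.

A3. $\int|\theta|\,\nu(d\theta)<\infty$.

A1 and A2 hold throughout. A3 is needed only for the posterior mean $\hat\theta$. The letter $C$ denotes constants that may change from line to line.

Define the partition probability functions (Pitman, 1996)

$$p^\pm(n_1,\dots,n_k)=E\sum_{j_1,\dots,j_k\text{ distinct}}\ \prod_{i=1}^k (W^\pm_{j_i})^{n_i},$$

with value 1 on the empty list. These functions are symmetric, and do not decrease when an entry is lowered or deleted. Let $p_k^\pm=p^\pm(1,\dots,1)$, with $k$ entries. This is the chance of no tie in $k$ draws.

Let $\mathbf n^-(\theta)$ and $\mathbf n^+(\theta)$ list the multiplicities of the distinct observations below and above $\theta$. Given $\theta$, a specified pattern of ties and sides has probability $2^{-n}p^-(\mathbf n^-)p^+(\mathbf n^+)$. Given that pattern, the distinct values are independent with density $2g(\cdot-\theta)$ on their sides. Hence

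$$\nu(d\theta|X)\propto e^{l_n(\theta)}M(X,\theta)\,\nu(d\theta),\qquad M(X,\theta)=p^-(\mathbf n^-(\theta))\,p^+(\mathbf n^+(\theta)),\tag{2.1}$$

where $l_n(\theta)$ is the sum of $\log g(X_i-\theta)$ over distinct observations. We always use this version of the posterior. For Poisson–Dirichlet weights it is the formula of Doss (1985a).

Let $k(\theta)$ be the number of observations not exceeding $\theta$. If there are no ties, then $M(X,\theta)=M_n(k(\theta))$ for $\nu$-almost every $\theta$, where

$$M_n(k)=p_k^-p_{n-k}^+ .$$

Put $\rho_n(k)=M_n(k)/M_n(k-1)$.

Heuristically, the posterior is drawn toward the sample median because an even division of the data makes the absence of ties least surprising. Under $\mathscr D_\alpha^*$, $\log p_k\sim-k\log k$. Then $\log M_n$ varies by order $n$, as does $l_n$, and neither prevails. But this $p_k$ is an average, dominated by rare sequences with many comparable weights. A typical sequence decays geometrically and has $\log p_k\sim-k^2/(2a)$. With such weights fixed, $\log M_n$ varies by order $n^2$ and should overwhelm $l_n$.

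For a fixed sequence $w$, let $e_k$ be its $k$th elementary symmetric function, so that $p_k=k!\,e_k$. Define

$$r_k=\frac{e_{k-1}}{e_k},\qquad S(u)=\sum_j\frac{uw_j}{1+uw_j},\qquad N(u)=\#\{j:w_j\ge1/u\}.$$

LEMMA 1. (1) *$k/r_k$ is nonincreasing.*

(2) *$|S(r_k)-k|\le1$.*

(3) *$S$ is slowly varying at infinity if and only if $N$ is, and then $S\sim N$.*

PROOF. Newton's inequalities, applied to finite sections of $w$, give $p_k^2\ge p_{k-1}p_{k+1}$ in the limit. This is (1).

For a finite section, a sum of independent Bernoulli variables with means $uw_j/(1+uw_j)$ has probabilities proportional to $e_iu^i$. When $u=r_k$, the value $k$ is a mode. By Darroch (1964), a mode of such a sum is within 1 of its mean. Passing to the limit gives (2).

For (3), note that $S(u)=\int_0^\infty N(ut)(1+t)^{-2}dt$. If $N$ is slowly varying, Potter's bound gives $N(ut)/N(u)\le C(1+t)^{1/2}$ for large $u$. Thus $S\sim N$ by dominated convergence. Conversely,

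$$\Big|\frac{x}{1+x}-I(x\ge1)\Big|\le\frac{2x}{(1+x)^2}\le4\Big(\frac{2x}{1+2x}-\frac{x}{1+x}\Big).$$

So $|S(u)-N(u)|\le4\{S(2u)-S(u)\}$, which is $o(S(u))$ if $S$ is slowly varying. □

When both sequences are fixed,

$$\rho_n(k)=\frac{k}{n-k+1}\cdot\frac{r^+_{n-k+1}}{r^-_k},\tag{2.2}$$

and by Lemma 1 this is nonincreasing in $k$.

Return to general weights. For $0<\eta<1/6$, let $D_n(\eta)$ be the minimum of $\log\{M_n(k')/M_n(k)\}$ over $k,k'$ on the same side of $n/2$ with

$$\eta n\le|k'-n/2|\le2\eta n,\qquad |k-n/2|\ge3\eta n.$$

For a nonempty bounded open interval $I$, let

$$R_n(I)=\sup_\theta l_n(\theta)-\log\int_Ie^{l_n}\,d\nu.$$

LEMMA 2. *Let $F$ be continuous with unique median $m$.*

(1) *If $D_n(\eta)-R_n(I)\to\infty$ a.s. for each $\eta$ and $I$, the posterior is consistent at $F$. Under* A3, *also $\hat\theta\to m$ a.s.*

(2) *If $E|\log g(X_1-\theta)|<\infty$ for all $\theta$, then $R_n(I)=O(n)$ a.s.*

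(3) *If $E|\log g(X_1-\theta)|^{1/2}<\infty$ for all $\theta$, then $R_n(I)=o(n^2)$ a.s.*

PROOF. Given $\delta>0$, choose $\eta$ with $|F(m\pm\delta)-\frac12|>3\eta$, and let

$$I_\pm=\{\theta:4\eta/3<\pm(F(\theta)-\tfrac12)<5\eta/3\}.$$

By the Glivenko–Cantelli theorem, eventually $M_n(k(\theta))\le e^{-D_n(\eta)}M_n(k(\theta'))$ for all $\theta\ge m+\delta$ and $\theta'\in I_+$. The same holds on the left. So for $h\ge0$,

$$\int_{|\theta-m|\ge\delta}h(\theta)\,\nu(d\theta|X)\le\exp\{\max_\pm R_n(I_\pm)-D_n(\eta)\}\int h\,d\nu .$$

Taking $h=1$ and $h=|\theta-m|$ proves (1).

For the rest we use the Fubini argument of Doss (1985b, Theorem 1). By A1, $\sup l_n\le Cn$. In case (2), almost surely $l_n(\theta)/n$ has a finite limit for $\nu$-almost every $\theta$. By Fatou's lemma, $\liminf\nu\{\theta\in I:l_n(\theta)\ge-Cn\}>0$ for some $C$, which gives the claim. In case (3), the Marcinkiewicz–Zygmund law gives $l_n(\theta)/n^2\to0$. The same argument then applies with $\epsilon n^2$ in place of $Cn$, for every $\epsilon>0$. □

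**3. Consistency.** We write $\nu_w(\cdot|X)$ for the posterior when the weights are fixed at $w=(w^-,w^+)$.

*(a) General fixed weights.* The relevant condition is

$$N_-(bu)/N_+(u)\to1\quad\text{as }u\to\infty,\text{ for every }b>0.\tag{3.1}$$

Equivalently, $N_-$ and $N_+$ are slowly varying and $N_-\sim N_+$. If $w^-=w^+$, it holds for weights proportional to $\exp(-j^s)$, $s>0$, and fails for weights proportional to $j^{-s}$, $s>1$.

THEOREM 1. *Assume* (3.1). *Let $F$ be continuous with a unique median, and suppose $E|\log g(X_1-\theta)|<\infty$ for all $\theta$. Then $\nu_w(\cdot|X)$ is consistent at $F$. Under* A3, *its mean converges to $m$ a.s.*

PROOF. We show that for every $\epsilon\in(0,\frac12)$,

$$\rho_n(\lceil(\tfrac12+\epsilon)n\rceil)\to0,\qquad \rho_n(\lceil(\tfrac12-\epsilon)n\rceil)\to\infty.\tag{3.2}$$

Let $k=\lceil(\frac12+\epsilon)n\rceil$, $k^*=n-k+1$ and $u=r^+_{k^*}$. By Lemma 1 and (3.1), $S_-(bu)\sim S_+(u)\sim k^*$ for every $b$, whereas $S_-(r_k^-)\sim k$. Since $\lim k/k^*>1$, eventually $r_k^->bu$. Now (2.2) gives the first limit, and the second is proved in the same way.

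As $\rho_n$ is nonincreasing, (3.2) implies $D_n(\eta)/n\to\infty$. Apply Lemma 2. □

*(b) Dirichlet weights.* Let $Q$ be the law of $(W^-,W^+)$ under $\mathscr D_\alpha^*$. We use the representation of Ferguson and Klass (1972) and Kingman (1975). Let $\Gamma_j^-$ and $\Gamma_j^+$ be the arrival times of two independent unit Poisson processes. Define $J_j^\pm$ by

$$a\int_{J_j^\pm}^\infty x^{-1}e^{-x}\,dx=\Gamma_j^\pm,$$

and put $W_j^\pm=J_j^\pm/\sum_iJ_i^\pm$. This pair has law $Q$.

Let $B_n$ be the number of the first $n$ arrivals, in the two processes combined, that belong to $\Gamma^-$. Then $B_n$ is binomial$(n,\frac12)$, and $B_n/n\to\frac12$ a.s.

LEMMA 3. *For almost every realization of the arrival times, the resulting fixed weights satisfy*

$$\log M_n(k)=-a^{-1}\{(k-n/2)^2+n^2/4\}+o(n^2)\tag{3.3}$$

*uniformly in $k$. Moreover, for all large $n$ and all integers $d'>d\ge\log^3n$ for which the arguments lie in $[0,n]$,*

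$$M_n(B_n\pm d')\le M_n(B_n\pm d)\exp\{-(d'^2-d^2)/(6a)\}.\tag{3.4}$$

PROOF. Constants may depend on the realization. Consider either sequence. The integral defining $J_j$ equals $\log(1/J_j)+O(1)$, so

$$\log(1/w_j)=\Gamma_j/a+O(1).$$

Chernoff's bound gives $\Pr(\Gamma_{i+d}-\Gamma_i<d/2)\le(\sqrt e/2)^d$. By the Borel–Cantelli lemma, for all large $n$,

$$\Gamma_{i+d}-\Gamma_i\ge d/2\quad\text{whenever }i\le n+1\text{ and }d\ge\log^2n.\tag{3.5}$$

Taking $u=1/w_k$ in the inequality $e_ku^k\le\prod_j(1+uw_j)$ gives

$$1\le\frac{e_k}{w_1\cdots w_k}\le\prod_j\Big\{1+\min\Big(\frac{w_j}{w_k},\frac{w_k}{w_j}\Big)\Big\}.$$

The minimum is at most $Ce^{-|\Gamma_j-\Gamma_k|/a}$. By (3.5), the logarithm of the product is therefore $O(\log^2n)$, uniformly for $k\le n$. Since $\Gamma_j\sim j$, it follows that $\log p_k\sim-k^2/(2a)$, which gives (3.3).

It also follows that $\log r_k=\Gamma_k/a+O(\log^2n)$. By (2.2),

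$$\log\rho_n(k)=(\Gamma^+_{n-k+1}-\Gamma_k^-)/a+O(\log^2n),\qquad1\le k\le n.$$

Let $k=B_n+t\le n$, with $t\ge\log^3n$. By the definition of $B_n$ and (3.5),

$$\Gamma^+_{n-k+1}\le\Gamma^+_{n-B_n}\le\Gamma^-_{B_n+1}\le\Gamma_k^--(t-1)/2.$$

Thus $\log\rho_n(B_n+t)\le-t/(3a)$ for large $n$. Summing over $d<t\le d'$ gives (3.4) with the plus sign. Interchanging the two processes gives the other sign. □

ASSUMPTION.

A4. $F$ is continuous with unique median $m$, and one of the following holds:

(i) $E|\log g(X_1-\theta)|^{1/2}<\infty$ for all $\theta$;

(ii) $g$ is normal and $E|X_1|^{2/3}<\infty$.

THEOREM 2. *There is a set of $Q$-probability one, not depending on $g$, $\nu$ or $F$, such that the following statements hold for every $w$ in it.*

(1) *Under* A4, *$\nu_w(\cdot|X)$ is consistent at $F$. If* A3 *also holds, its mean converges to $m$ a.s.*

(2) *Let $g$ be normal, and let the density of $\nu$ be at least $C^{-1}e^{-C\theta^2}$. If $F$ is continuous with a unique median and $E|X_1|^{2/3}=\infty$, then $\nu_w(\cdot|X)$ is inconsistent at $F$.*

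PROOF. Take the set on which (3.3) holds. There $D_n(\eta)\sim5\eta^2n^2/a$, so under A4(i) Lemma 2 gives (1).

If $g$ is normal with variance $\sigma^2$, then

$$l_n(\theta)=\sup l_n-n(\theta-\bar X)^2/(2\sigma^2),$$

so $R_n(I)=O(n(1+\bar X^2))$. Under A4(ii), the Marcinkiewicz–Zygmund law gives $\bar X=o(\sqrt n)$ a.s. Thus $R_n(I)=o(n^2)$, and Lemma 2 applies again.

In case (2), the Borel–Cantelli lemma gives $\limsup|X_n|/n^{3/2}=\infty$ a.s. Hence $|\bar X|/\sqrt n\to\infty$ along a subsequence. By (3.3), the posterior odds of $[m-1,m+1]$ against $[\bar X,\bar X+1]$ are at most

$$\exp\{Cn^2+C\bar X^2-n(|\bar X-m|-1)^2/(2\sigma^2)\}$$

along that subsequence. This tends to 0. □

EXAMPLE. A prior with fixed weights has small weak support, but random weights can also give consistency. On each side independently, take geometric weights $W_j=(1-q)q^{j-1}$ as in Fuentes-García, Mena and Walker (2010). Let $q=e^{-1/H}$, where $\Pr(H=h)\propto e^{-h^2}$ for $h=1,2,\dots$. The weights can be uniformly small, so the support contains every distribution with median 0.

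Given $H$, Euler's identity gives $e_k=(1-q)^kq^{k(k-1)/2}/\prod_{i\le k}(1-q^i)$. The conditional chance of no tie therefore lies between $q^{k(k-1)/2}$ and $k!\,q^{k(k-1)/2}$. It follows that

$$-\log p_k=\min_h\{h^2+k(k-1)/(2h)\}+O(k\log k)\sim ck^{4/3}$$

for some $c>0$. By strict convexity, $D_n(\eta)/n\to\infty$. So by Lemma 2, the conclusion of Theorem 1 holds for this prior.

*(c) Averaging over the weights.* Doss's posterior is $\int\nu_w(\cdot|X)\,Q(dw|X)$. Consider instead

$$\bar\nu(\cdot|X)=\int\nu_w(\cdot|X)\,Q(dw).\tag{3.6}$$

ASSUMPTIONS.

A5. $F$ is Hölder continuous, of some order $\gamma>0$, in a neighborhood of $m$.

A6. For every $\epsilon>0$,

$$\lim_{\delta\downarrow0}\limsup_n\Pr\Big\{\sup_{|\theta-m|\le\delta}|l_n(\theta)-l_n(m)|>\epsilon n\Big\}=0.$$

REMARK. By dominated convergence and Markov's inequality, A6 holds whenever $\sup_{|\theta-m|\le\delta}|\log g(X_1-\theta)-\log g(X_1-m)|$ is integrable for some $\delta$. This covers every boundedly supported $F$, and every $F$ if $\log g$ is uniformly continuous. For normal $g$, A6 holds whenever $\bar X$ is bounded in probability, so Cauchy data are included. A5 does not require $F$ to have a density.

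THEOREM 3. *Assume* A4–A6, *and let $\Phi$ be the standard normal c.d.f.*

(1) *In probability,*

$$\sup_z\Big|\bar\nu\Big\{\frac{2k(\theta)-n}{\sqrt n}\le z\,\Big|\,X\Big\}-\Phi(z)\Big|\to0.$$

(2) *If $\bar\theta_\beta$ is the $\beta$-quantile of $\bar\nu(\cdot|X)$, where $0<\beta<1$, then $\Pr(m\le\bar\theta_\beta)\to\beta$.*

(3) *If $F$ has derivative $f>0$ at $m$, and $\hat m$ is the sample median, then in probability*

$$\sup_z\big|\bar\nu\{2f\sqrt n(\theta-\hat m)\le z\mid X\}-\Phi(z)\big|\to0.$$

PROOF. Fix a realization of the arrival times for which Lemma 3 holds and $B_n/n\to\frac12$. Fix $\epsilon>0$, and let $d=\lceil\epsilon\sqrt n\rceil$. We claim that

$$\nu_w\{|k(\theta)-B_n|\ge2d\mid X\}\to0\quad\text{in probability.}\tag{3.7}$$

Let $U=[m-\delta,m+\delta]$, with $\delta$ so small that A5 holds on $U$. By Theorem 2, $\nu_w(U^c|X)\to0$. The chance that two observations in $U$ are within $n^{-3/\gamma}$ of each other is $O(1/n)$. Since the median is unique, the interval $G=\{\theta:k(\theta)=B_n+d\}$ lies in $U$ with probability tending to 1. Hence $\nu(G)\ge n^{-3/\gamma}/C$ with probability tending to 1.

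If $k(\theta)\ge B_n+2d$, then (3.4) gives

$$M_n(k(\theta))\le e^{-\epsilon^2n/(2a)}M_n(B_n+d).$$

When also $\sup_U|l_n-l_n(m)|\le\epsilon^2n/(8a)$, comparison with $G$ yields

$$\nu_w\{\theta\in U:k(\theta)\ge B_n+2d\mid X\}\le Cn^{3/\gamma}e^{-\epsilon^2n/(4a)}.$$

The left side is treated in the same way. Letting $\delta\downarrow0$ and using A6 proves (3.7).

A draw from $\bar\nu(\cdot|X)$ is obtained by generating the arrival times independently of $X$, and then drawing $\theta$ from $\nu_w(\cdot|X)$. By (3.7) and bounded convergence, for every $\epsilon>0$ the conditional probability given $X$ that $|k(\theta)-B_n|>\epsilon\sqrt n$ tends to 0 in mean. Given $X$, the variable $B_n$ is binomial$(n,\frac12)$. The central limit theorem now gives (1).

For any $t$,

$$\{\theta:k(\theta)<k(t)\}\subset(-\infty,t]\subset\{\theta:k(\theta)\le k(t)\}.$$

So by (1), uniformly in $t$,

$$\bar\nu\{\theta\le t\mid X\}=\Phi\big((2k(t)-n)/\sqrt n\big)+o_p(1).\tag{3.8}$$

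Since $k(m)$ is binomial$(n,\frac12)$, the variable $\bar\nu\{\theta\le m\mid X\}$ is asymptotically uniform on $(0,1)$. It is at most $\beta$ exactly when $m\le\bar\theta_\beta$. This proves (2).

For (3), put $t=\hat m+z/(2f\sqrt n)$. We have $\hat m-m=O_p(n^{-1/2})$. Asymptotic equicontinuity of the empirical process and differentiability at $m$ give $(2k(t)-n)/\sqrt n\to z$ in probability. Apply (3.8). Uniformity in $z$ follows from monotonicity. □

REMARK. The averaging is essential for coverage. By (3.7), the equal-tailed credible intervals of a single $\nu_w$ lie within $o_p(\sqrt n)$ ranks of $B_n$. Since $k(m)$ fluctuates on the scale $\sqrt n$, their coverage tends to 0. The spread of $\bar\nu$ comes from the prior variation of $B_n$, whose law is exactly the null law of the sign test.

**4. Inconsistency.** We first find what consistency on $\mathscr F_c$ requires of $M_n$. The weights are again arbitrary. By a double-exponential density we mean one proportional to $e^{-b|x|}$.

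LEMMA 4. *Suppose that $g$ is not double exponential and that the posterior is consistent on $\mathscr F_c$. Then there is $c\in(0,\frac18)$ with the following property. For each $\eta\in(0,c/2)$ and all large $n$,*

$$\max_{|k-n/2|\le\eta n}M_n(k)\ge e^{cn}M_n(k')\quad\text{whenever }2\eta n\le|k'-n/2|\le cn.\tag{4.1}$$

PROOF. By reflection, it is enough to treat $k'>n/2$. Put $\ell=\log g$. We claim that for some $x<0<y$ and $t>0$,

$$\Delta=\ell(x-t)-\ell(x)+\ell(y)-\ell(y+t)>0.$$

If not, then $\Delta\le0$ for all $x\le0\le y$ and $t\ge0$, by continuity. Taking $x=y=0$ gives $g(-t)\le g(t)$. As the median is 0, $g$ is symmetric. But then

$$\ell(u+t)-\ell(u)\le\ell(y+t)-\ell(y)\quad\text{for all }u,y,t\ge0.$$

Interchanging $u$ and $y$ gives equality. So $\ell$ is affine on $[0,\infty)$, and $g$ is double exponential. This proves the claim.

Let $U_z$ be the uniform distribution on $[z-c,z+c]$, and take

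$$F=(\tfrac12-\eta)U_x+2\eta\,U_0+2c\,U_t+(\tfrac12-\eta-2c)U_{y+t}.$$

For small $c$ the four supports are disjoint, and $F\in\mathscr F_c$ has median 0. As $c\to0$, uniformly in $\eta<c/2$, nearly half of the mass is near $x$ and nearly half is near $y+t$. Since $\Delta>0$, we can therefore fix $c$ so that, for each such $\eta$, almost surely for large $n$,

$$l_n(\theta')-l_n(\theta)\ge2cn\quad\text{for }|\theta|\le c,\ |\theta'-t|\le c.$$

Suppose (4.1) fails for infinitely many $n$, at indices $k'>n/2$. For large such $n$, the interval $\{\theta':k(\theta')=k'\}$ lies in $[t-c,t+c]$. Its length is at least $n^{-4}$, by the Borel–Cantelli lemma and boundedness of the density of $F$. Also $|k(\theta)-n/2|\le\eta n$ for $|\theta|\le c/2$. Along this subsequence, then,

$$\nu([-c/2,c/2]\mid X)\le Cn^4e^{cn-2cn}\to0,$$

contrary to consistency. □

*(a) The converse of Theorem 1.*

THEOREM 4. *Let the weights be fixed, and suppose $g$ is not double exponential. Then the posterior is consistent on $\mathscr F_c$ if and only if* (3.1) *holds.*

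PROOF. Sufficiency follows from Theorem 1. Assume consistency, and suppose that the first limit in (3.2) fails for some $\epsilon$. By monotonicity, for infinitely many $n$ we have $\rho_n(k)\ge e^{-C}$ for all $k\le(\frac12+\epsilon)n$. For small $\eta$, take $k'=\lceil(\frac12+2\eta)n\rceil$. Then

$$M_n(k')\ge e^{-4C\eta n}M_n(k)\quad\text{for }|k-n/2|\le\eta n.$$

This contradicts Lemma 4 once $4C\eta<c$. The second limit is handled in the same way, so (3.2) holds.

Fix $b>0$ and $\epsilon\in(0,\frac12)$, and define $k,k^*$ as in the proof of Theorem 1. Given large $u$, choose $n$ with $r^+_{k^*-1}<u\le r^+_{k^*}$. By (2.2) and (3.2), $r_k^-\ge bu$. Lemma 1 gives $S_-(bu)\le k+1$ and $S_+(u)\ge k^*-2$. Letting $u\to\infty$ and then $\epsilon\downarrow0$, we get

$$\limsup S_-(bu)/S_+(u)\le1.$$

The same holds with the signs interchanged. Since $b$ is arbitrary, $S_-(bu)\sim S_+(u)$ for every $b$. Lemma 1(3) now gives (3.1). □

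*(b) Inconsistency at a continuous distribution.* For arbitrary weights, define

$$\Omega=\sup_{i+j\ge1}\ \max_\pm\ \frac1{i+j}\log\frac{p_i^-p_j^+}{p^\pm_{i+j}}\in[0,\infty].$$

This measures how much likelihood can be gained by dividing untied observations between the two half-lines.

THEOREM 5. *If $\Omega<\infty$ and $g$ is not double exponential, the posterior is inconsistent at some $F\in\mathscr F_c$.*

PROOF. Put $L^\pm(k)=-\log p_k^\pm\ge0$. Taking $i=0$ or $j=0$ in the definition of $\Omega$ gives $|L^+(k)-L^-(k)|\le\Omega k$. Hence

$$L^+(i+j)\le L^+(i)+L^+(j)+2\Omega(i+j),$$

and by induction $L^+(qj)\le qL^+(j)+2\Omega q^2j$ for positive integers $q$.

Since $L^+\ge0$, infinitely many $j$ satisfy $L^+(j)/j\le1+\inf_{k\ge j}L^+(k)/k$. For these $j$, define

$$\Lambda_j^\pm(k)=\{L^\pm(k)-kL^+(j)/j\}/j.$$

Then $\Lambda_j^\pm(k)\ge-(1+\Omega)k/j$ for $k\ge j$, and $\Lambda_j^\pm(qj)\le3\Omega q^2$. By diagonal selection, we may assume that the limits

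$$\Lambda^\pm(q,\delta)=\lim_j\ \min_{|k-qj|\le\delta j}\Lambda_j^\pm(k)$$

exist for all integers $q\ge2$ and all $\delta=\frac12,\frac14,\dots$. As $\delta\downarrow0$, they increase to finite numbers $\Lambda^\pm(q)\le3\Omega q^2$.

Suppose the posterior is consistent on $\mathscr F_c$, and take $c$ from Lemma 4. Fix $q\ge1/c$ and $\delta\le\frac14$. Let $k'$ minimize $\Lambda_j^-$ within $\delta j$ of $(q+1)j$, and let $k''$ minimize $\Lambda_j^+$ within $\delta j$ of $(q-1)j$. With $n=k'+k''$ and $\eta=\delta/(4q)$, we have

$$\eta n\le\delta j,\qquad 2\eta n\le k'-n/2\le cn,\qquad n\ge qj.$$

For large $j$, Lemma 4 provides $k$, with both $k$ and $n-k$ within $2\delta j$ of $qj$, such that

$$L^-(k)+L^+(n-k)\le L^-(k')+L^+(k'')-cn.$$

The linear terms in $\Lambda_j^\pm$ cancel from this inequality. Letting $j\to\infty$ and then $\delta\downarrow0$ gives

$$\Lambda^-(q)+\Lambda^+(q)\le\Lambda^-(q+1)+\Lambda^+(q-1)-cq.$$

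The same argument applies with the signs interchanged. Adding the two inequalities, we find that $\Lambda=\Lambda^-+\Lambda^+$ satisfies

$$\Lambda(q+1)-2\Lambda(q)+\Lambda(q-1)\ge2cq\quad\text{for all }q\ge1/c.$$

Thus $\Lambda$ grows at least cubically, which contradicts $\Lambda(q)\le6\Omega q^2$. □

EXAMPLES. Let the two sequences have the same law. Pitman–Yor weights with positive discount have $p_k\ge e^{-Ck}$, so $\Omega<\infty$.

Next, let the weights be the normalized jumps of a driftless subordinator with infinite Lévy measure and Laplace exponent $\Psi$. The Dirichlet process is the gamma case. The standard formula for the partition probabilities (James, Lijoi and Prünster, 2009) gives

$$c_k:=(k-1)!\,p_k=\int_0^\infty\{u\Psi'(u)\}^ke^{-\Psi(u)}\frac{du}{u},\qquad k\ge1.$$

By the Cauchy–Schwarz inequality, $c_k$ is log-convex. So for $i,j\ge1$, we have $c_ic_j\le c_1c_{i+j-1}\le Cc_{i+j}$. Hence $p_ip_j/p_{i+j}\le C(i+j)2^{i+j}$, and again $\Omega<\infty$. Theorem 5 applies to all of these priors.

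*(c) Inconsistency at a discrete distribution.* By (3.3), almost every fixed pair of Dirichlet weights has $\Omega=\infty$. The next theorem shows the price of this.

THEOREM 6. *If $\Omega=\infty$, then for every $g$ the posterior is inconsistent at some $F\in\mathscr F_d$.*

PROOF. By reflection, we may assume that

$$\sup_{0\le i\le k,\ k\ge1}k^{-1}\log\{p_i^-p^+_{k-i}/p_k^+\}=\infty.\tag{4.2}$$

Write $(h^r,1^i)$ for a list of $r$ entries $h$ and $i$ entries 1. If a list $\mathbf n$ has at most $r$ entries, each at most $n$, then

$$p^\pm(\mathbf n)\ge E(W_1^\pm\cdots W_r^\pm)^n\ge e^{-C_rn}.\tag{4.3}$$

We distinguish two cases.

*Case* I. For some $r$, $\ \inf_{k\ge2}k^{-1}\log\{p^-(k^r,1^k)/p_k^-\}=-\infty$.

*Case* II. This infimum is finite for every $r$.

In Case II, for $\mathbf n$ as in (4.3) and $0\le i\le n$,

$$p^-(\mathbf n,1^i)\ge e^{-C_rn}p_i^-.\tag{4.4}$$

To see this, it suffices to take $\mathbf n=(n^r)$. For $i\le1$, use (4.3). For $i\ge2$, note that $p^-(h^r,1^i)/p^-_{r+i}$ is the moment of order $h-1$ of a random variable not depending on $h$. That variable is the product of the first $r$ selected weights, conditional on $r+i$ draws being distinct. Put $v=(n-1)/(i-1)\ge1$. By Jensen's inequality and $p_i^-\ge p^-_{r+i}$,

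$$p^-(n^r,1^i)\ge p^-_{r+i}\big(e^{-Ci}p_i^-/p^-_{r+i}\big)^v\ge e^{-2Cn}p_i^-.$$

This proves (4.4).

We construct $F$ in stages. In Case I take $r$ from its definition, and in Case II take $r=1$. Begin with $r$ atoms of mass $1/(4r)$ in $[-2,-1]$ and an atom of mass $\frac14$ at 1. Each half-line is to receive total mass $\frac12$. Let $\mu_s$ be the mass still to be assigned to each half-line before stage $s$, so that $\mu_1=\frac14$. Put

$$T_s=[3-2^{-2s},\,3-2^{-2s-1}],\qquad\kappa_s=\mu_s/(2r).$$

At stage $s$, choose an integer $k\ge s$. Spread mass $\kappa_s$ evenly over $k^4$ equally spaced points, called the block. The block lies in $-T_s$ in Case I and in $T_s$ in Case II. Then choose $\mu_{s+1}\in(0,\mu_s/4]$, and add atoms at $\pm1/(s+1)$ so that the unassigned mass on each side becomes $\mu_{s+1}$. The number of atoms now present outside the block does not depend on $k$.

Let $\tau$ be the time of the $k$th observation in the block. Let $E_s$ be the event that all of the following hold:

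1. $\tau\le2k/\kappa_s$.
2. The first $k$ observations in the block are distinct.
3. By time $\tau$, each of the $r$ initial negative atoms has been seen at least $k$ times.
4. By time $\tau$, no atom from a later stage has been seen.

The probabilities of the first three conditions do not depend on later choices. They tend to 1 as $k\to\infty$; for the third, note that each initial negative atom has mass at least $2\kappa_s$. So if $k$ is large, and $\mu_{s+1}$ is then taken small, $\Pr(E_s)\ge1-2^{-s}$.

Consider the posterior on $E_s$ at time $n=\tau$. Constants may now depend on $s$ and on the earlier stages, but not on $k$. We have $|l_n(\theta)|\le Ck$ for $|\theta|\le4$.

In Case I, $M(X,\theta)\le p^-(k^r,1^k)$ for $|\theta|<1$. On a fixed interval between $-T_s$ and the other observed atoms, (4.3) gives $M(X,\theta)\ge e^{-Ck}p_k^-$. Thus

$$\nu((-1,1)\mid X)\le e^{Ck}\,p^-(k^r,1^k)/p_k^-.$$

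In Case II, $M(X,\theta)\le p_k^+$ for $|\theta|<1$. Let $1\le i\le k$. Just above the $i$th smallest observation in the block is an interval of length at least $k^{-4}/C$ that contains no observation. On it, (4.4) gives $M(X,\theta)\ge e^{-Ck}p_i^-p^+_{k-i}$. Thus

$$\nu((-1,1)\mid X)\le e^{Ck}\min_{1\le i\le k}\,p_k^+/(p_i^-p^+_{k-i}).$$

By the definition of Case I, or by (4.2) in Case II, there are arbitrarily large $k$ for which the bound is at most $\frac12$. Use such a $k$ at each stage.

The resulting $F$ is discrete and is supported in $[-3,3]$. It gives mass $\frac12$ to each open half-line, and its atoms approach 0 from both sides. So $F\in\mathscr F_d$, with median 0. By the Borel–Cantelli lemma, almost surely $E_s$ occurs for all large $s$. Hence $\nu((-1,1)\mid X)\le\frac12$ infinitely often. □

COROLLARY. *There are laws for the independent sequences $W^-$ and $W^+$ that make the posterior consistent on $\mathscr F_c\cup\mathscr F_d$ if and only if $g$ is double exponential.*

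PROOF. Necessity follows from Theorems 5 and 6. For sufficiency, take $\mathscr D_\alpha^*$. Consistency on $\mathscr F_d$ is Theorem 1 of Doss (1985b).

Consistency on $\mathscr F_c$ is indicated at the end of Section 3 of that paper, and can be verified as follows. Here $\rho_n(k)=(a+n-k)/(a+k-1)$, so $D_n(\eta)\to\infty$. For double-exponential $g$, the function $l_n$ is nonincreasing to the right of the sample median. With $I_+$ as in Lemma 2, it follows that eventually

$$\nu([m+\delta,\infty)\mid X)\le e^{-D_n(\eta)}/\nu(I_+).$$

The left side is treated in the same way. □

**5. Summary.** The inconsistency found by Doss at continuous distributions does not follow from discreteness of the prior alone. Under A4, it disappears for almost every value of the Dirichlet weights, once the data are prevented from updating them. Under A4–A6, restoring the prior uncertainty about the weights as in (3.6) also gives asymptotically correct credible intervals.

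These conclusions concern $\theta$ and data without ties. The average (3.6) is not the Bayes posterior under $\mathscr D_\alpha^*$. It behaves asymptotically like inference from the sample median, so it does not in general have the efficiency at the prior guess sought at the end of Doss (1985b).

Within the class (1.1), a change of weights can reverse the roles of discrete and continuous distributions. It cannot secure consistency on both $\mathscr F_c$ and $\mathscr F_d$, except for the double-exponential base density.
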